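\documentclass[twocolumn,aps,amsmath,amssymb]{revtex4}

\begin{document}

\title{Maximal accuracy without phase coexistence in a forecasting game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Imitation can make a population more accurate than its informed members, but it can also lock it into a poor state. We determine how far the two effects can be separated in the forecasting model of Curty and Marsili. A fixed fraction $\epsilon$ of an infinite population forecasts a binary event from private signals of accuracy $p\in(1/2,1)$. The others respond only to the current forecasts of an odd number $K$ of random peers, by any mixture of rules that treats the two outcomes alike. We prove that there is always a stable state in which the fraction of right forecasts is at most $[1+{\rm sech}(A/K)]/2$, where $\cosh A=1/(2p-1)$. The bound is sharp: for small $\epsilon$ it is approached, with a unique steady state, by random thresholds tuned to a Chebyshev polynomial. Under plain majority rule the worst state never exceeds the bound for $K=3$, however many peers are observed. At fixed $p$ and large $K$ we also find the least error of the worst state as a function of $\epsilon$, with sharp constants when $K\epsilon\to0$ or $\infty$. It falls from $(1-p)\epsilon$ to $A^2/(4K^2)$ as informed agents become \emph{rarer}.
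\end{abstract}
\maketitle

A crowd may know more than any of its members, and it may keep an opinion long after the evidence has turned against it. Both effects come from imitation. People who follow several peers amplify whatever tilt they find in the population, whether it is due to information, to a rumor or to yesterday's news. How accurate can such a crowd be, if we also ask that it recover from a bad start?

The danger of imitation is well known from the theory of information cascades \cite{BHW}. Curty and Marsili \cite{CM} recast it as a phase transition. In their model each agent either uses a private signal or follows the majority of $K$ peers. Herding improves forecasts, but beyond a critical fraction of herders a mostly wrong state coexists with the right one. Later work studied stochastic dynamics, heterogeneous information and evolution in this model \cite{follow}, and Ref. \cite{Yang} found a similar transition for a family of conformity functions. Mori, Hisakado and Takahashi \cite{Mori} compared herding rules in a sequential model. They showed that proportional imitation avoids coexistence, and that it is optimal when informed agents never err. With noisy signals, however, it only reproduces the accuracy of a single signal. Limits valid for all rules are known for the time needed to spread the opinion of one infallible source \cite{bit}. When every agent combines a sample with evidence of its own, two peers can suffice for complete learning \cite{BF}. To our knowledge, the best possible accuracy was not known when, as in Ref. \cite{CM}, signals are noisy and each agent has only one of the two kinds of information.

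In this letter we find it exactly. Without coexistence, the least error of the population decays as $1/K^2$, and the optimal rules are small perturbations of proportional imitation. Majority rule is far from optimal, since its least error does not decay with $K$ at all. We then determine, for large $K$, how the optimum depends on the fraction of informed agents.

Consider $N$ agents who forecast an event $E=\pm1$. A fraction $\epsilon\in(0,1)$ of them are informed. Their forecasts $f_i$ are fixed, independent, and equal to $E$ with probability $p\in(1/2,1)$. The remaining fraction $\eta=1-\epsilon$ are herders. Each herder $i$ draws, once and for all, an odd number $K\ge3$ of peers $j_1,\dots,j_K$, uniformly and (for convenience) with replacement. It also draws a rule $F_i:\{\pm1\}^K\to\{\pm1\}$ from a law $\mu$. All these draws are independent. At the times of a Poisson process of unit rate, it updates
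\begin{equation}\label{dyn}
f_i\to F_i(f_{j_1},\dots,f_{j_K}).
\end{equation}
We only require $\mu$ to be neutral, meaning that $F(\sigma)$ and $-F(-\sigma)$ have the same law as functions of $\sigma$. Hence we can set $E=+1$. The limit $N\to\infty$ is always taken first, at fixed $K$ and $\epsilon$. We write $b=2p-1$, and we call $x=N^{-1}\sum_if_i$ the overlap, so that a fraction $(1+x)/2$ of the agents is right.

If the inputs of a herder are independent with mean $x$, its mean output is
\begin{equation}\label{R}
R(x)=\sum_{j=0}^Kg_j\binom Kj u^jv^{K-j},
\end{equation}
where $u=(1+x)/2$, $v=(1-x)/2$, and $g_j=-g_{K-j}\in[-1,1]$ is the mean output given that $j$ inputs are positive. The $g_j$ are called the Bernstein coefficients of $R$ in degree $K$.

Our constructions use only \emph{threshold laws} \cite{Gran}, under which $F_i={\rm sign}(\sum_lf_{j_l}+h_i)$ with a symmetric random field $h_i$. Every antisymmetric sequence
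\begin{equation}\label{mono}
-1=g_0\le g_1\le\dots\le g_K=1
\end{equation}
arises in this way: take $h_i=K+1-2j$ with probability $(g_j-g_{j-1})/2$. Majority rule is $h_i=0$. Uniformly distributed fields give proportional imitation, $R(x)=x$.

The self-consistency condition of Ref. \cite{CM} becomes $x=\epsilon b+\eta R(x)$. We write it as
\begin{equation}\label{Q}
Q(x)=b,\qquad Q(x)\equiv\frac{x-\eta R(x)}{\epsilon}.
\end{equation}
Here $Q$ is an odd polynomial of degree at most $K$, with $Q(1)\ge1$. By a solution we always mean one in $[-1,1]$. Define
\begin{equation}\label{m}
m=\inf\{x\in[-1,1]:Q(x)>b\},\qquad\delta=\frac{1-m}2 .
\end{equation}
Then $Q(m)=b$ and $0<|m|<1$. We call $\delta$ the \emph{guaranteed error}, and we denote by $\delta^*(K,\epsilon)$ its infimum over $\mu$. Dropping neutrality would not help against the worse of the two events. Indeed, an equal mixture of a law and its mirror image averages their polynomials $Q$, so its $m$ is at least the smaller of theirs.

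Two facts show what $m$ means for the $N$-agent system.

\emph{(i) For any $\mu$, let the herders start from independent, identically distributed forecasts. At each fixed time the overlap converges in probability to the solution of}
\begin{equation}\label{ode}
\dot x=\epsilon\,[b-Q(x)].
\end{equation}
To see this, trace a forecast back to its last update, then do the same for the $K$ forecasts used there, and so on. This exploration is dominated by a branching process that is finite at finite times. With probability tending to one it meets no agent twice, and the explorations of two agents are disjoint. The mean forecast of a herder therefore obeys $y(t)=e^{-t}y(0)+\int_0^te^{t'-t}R(x(t'))\,dt'$ in the limit, with $x=\epsilon b+\eta y$, and the variance of the overlap vanishes. Differentiating gives Eq. (\ref{ode}).

Thus $m$ is the lowest stable state of Eq. (\ref{ode}). If all herders start wrong, then $x(0)=\epsilon b-\eta\le m$, and $x(t)$ never exceeds $m$.

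\emph{(ii) For a threshold law, the dynamics (\ref{dyn}) almost surely reaches a fixed point. With probability tending to one, some fixed point has overlap at most $m+o(1)$. If Eq. (\ref{Q}) has only one solution, then with probability tending to one all fixed points have overlap $m+o(1)$.}

From any configuration, first update the herders who would turn to $+$ until none is left, and then those who would turn to $-$. By monotonicity this ends at a fixed point. Hence the finite Markov chain is almost surely absorbed.

To locate the fixed points we use an exploration familiar from bootstrap percolation \cite{JLTV}. List the agents one at a time, and let $S_k$ be the first $k$ of them. Let $B_k$ consist of the informed agents who are right, and of the herders whose rule returns $+$ when exactly the agents in $S_k$ say $+$. The next agent on the list is the lowest-numbered one in $B_k\setminus S_k$ or, if there is none, the lowest-numbered one outside $S_k$. Let $k^*$ be the first $k$ with $|B_k|\le k$. By induction, for $k\le k^*$ the set $S_k$ is contained in $B_k$ and in the $+$ set of every fixed point. So $S_{k^*}=B_{k^*}$ is the $+$ set of the least fixed point.

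The choice of the next agent uses only the signals, the rules and the links that point into $S_k$. Given these, the other links are independent and uniform outside $S_k$. Hence the list positions of the link targets are independent and uniform on $\{1,\dots,N\}$, and they are independent of signals and rules. So $|B_k|$ is a sum of independent indicators. Hoeffding's inequality and a union bound give, with probability tending to one and uniformly in $k$,
\[
\frac{|B_k|-k}{N}=\frac\epsilon2\Big[b-Q\Big(\frac{2k}N-1\Big)\Big]+o(1).
\]
Up to $o(1)$, the overlap of the least fixed point thus lies between the smallest solution of Eq. (\ref{Q}) and $m$. Exchanging $+$ and $-$ shows that no fixed point exceeds the largest solution by more than $o(1)$. This proves (ii).

We now turn to the limit on accuracy. Put
\begin{equation}\label{md}
\cosh A=\frac1b,\qquad m_d=\frac1{\cosh(A/d)},
\end{equation}
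and let $T_d(\cos z)=\cos(zd)$ be the Chebyshev polynomial of degree $d$.

\emph{Result 1. For every $\epsilon$ and every $\mu$, we have $m\le m_K$.}

We may assume $m>0$. By definition $Q\le b$ on $[-1,m]$, and since $Q$ is odd,
\begin{equation}\label{band}
|Q(x)|\le b\qquad\text{for }|x|\le m.
\end{equation}
Chebyshev's inequality \cite{Rivlin} states that a polynomial of degree at most $K$ with modulus at most one on $[-1,1]$ is at most $T_K(y)$ at every $y\ge1$. Applied to $Q(my)/b$, it gives
\begin{equation}\label{cheb}
1\le Q(1)\le b\,T_K(1/m)=b\cosh(Ka),
\end{equation}
where $\cosh a=1/m$. Hence $Ka\ge A$, which proves Result 1.

Any state with overlap above $m_K$ must therefore coexist with a worse one. The obstruction also appears as hysteresis. If a trajectory of Eq. (\ref{ode}) climbs from $-x_1$ to $x_1>0$, then $Q<b$ on $[-x_1,x_1]$, and the same argument gives $x_1\le m_K$.

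It is less obvious that the bound can be reached, because $T_K$ oscillates whereas a sensible response is monotone. The way out is the factor $1/\epsilon$ in Eq. (\ref{Q}), which turns a slight departure from proportional imitation into a large change of $Q$. To quantify this we need, for $0\le\tau\le1$,
\begin{eqnarray}
J(\tau)&=&\sup_{s\ge0}\,(\tau s-\log\cosh s)\label{J}\\
&=&\tfrac{1+\tau}2\log(1+\tau)+\tfrac{1-\tau}2\log(1-\tau).\nonumber
\end{eqnarray}
This function is convex and increasing, with $J(1)=\log2$ and $\tau^2/2\le J(\tau)\le\tau^2$. For $\tau<1$ the supremum is attained at $\tanh s=\tau$.

\emph{Result 2. Let $d\le K$ be a positive odd integer, and let}
\begin{equation}\label{epsd}
\epsilon\le\epsilon_d\equiv\frac{e^{-KJ(d/K)}}{d\sqrt{2K}}.
\end{equation}
\emph{For every $r\in(0,m_d)$ there is a threshold law for which Eq. (\ref{Q}) has exactly one solution, and this solution exceeds $r$. In particular, for $\epsilon\le2^{-K}/\sqrt{2K^3}$,}
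\begin{equation}\label{exact}
\delta^*(K,\epsilon)=\frac12\Big[1-\frac1{\cosh(A/K)}\Big].
\end{equation}

For the proof we choose
\begin{equation}\label{constr}
Q(x)=\frac{T_d(x/r)}{T_d(1/r)},\qquad R(x)=\frac{x-\epsilon Q(x)}\eta .
\end{equation}
Since $T_d(1/r)>1/b$, we have $|Q|<b$ on $[-r,r]$. Moreover $Q$ is negative on $[-1,-r]$ and increases strictly to $1$ on $[r,1]$. So the solution is unique and lies in $(r,1)$.

It remains to check that $R$ comes from a threshold law. It is odd and $R(\pm1)=\pm1$, so its coefficients $g_j$ are antisymmetric, with $g_K=1$. Let $n=K-1$, and let $c_j$ be the Bernstein coefficients of $Q'$ in degree $n$. Differentiating Eq. (\ref{R}) gives $K(g_{j+1}-g_j)/2=(1-\epsilon c_j)/\eta$. Hence Eq. (\ref{mono}) follows once we show
\begin{equation}\label{cj}
|c_j|\le1/\epsilon_d .
\end{equation}

By Taylor's formula, $T_d(x/r)=\sum_l(1/r-1)^lx^lT_d^{(l)}(x)/l!$. The identities $2xT_k=T_{k+1}+T_{|k-1|}$ and $T_k'=k\sum_{l=0}^{k-1}T_{|k-1-2l|}$ show that this is a nonnegative combination of $T_0,\dots,T_d$. As $Q(1)=T_k(1)=1$, the polynomial $Q$ is a convex combination of them. It is therefore enough to prove Eq. (\ref{cj}) for the coefficients of $T_k'$, with $1\le k\le d$.

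For $j=0$ and $j=n$ we have $|c_j|=k^2\le d\sqrt{2K}\,e^{d^2/(2K)}\le1/\epsilon_d$. For $0<j<n$, put $\alpha=j/n$. We apply Cauchy's estimate to $v^{-n}T_k'=\sum_lc_l\binom nl(u/v)^l$, seen as a polynomial in $u/v$, on the circle $|u/v|=\alpha/(1-\alpha)$. Write $x=\cos z$ with $|{\rm Im}\,z|=s$, so that $|u|+|v|=\cosh s$. On the circle $|u|=\alpha\cosh s$ and $|v|=(1-\alpha)\cosh s$. Since $|\sin z|=2\sqrt{|uv|}$,
\[
|T_k'(x)|=k\frac{|\sin kz|}{|\sin z|}\le\frac{k\,e^{ks}}{2\sqrt{\alpha(1-\alpha)}\,\cosh s}.
\]
Cauchy's estimate then reads
\[
|c_j|\binom nj\alpha^j(1-\alpha)^{n-j}\le\frac{k}{2\sqrt{\alpha(1-\alpha)}}\,\sup_{s\ge0}\frac{e^{ks}}{\cosh^Ks}.
\]
The factor multiplying $|c_j|$ is at least $[8n\alpha(1-\alpha)]^{-1/2}$ \cite{MS}, and the supremum equals $e^{KJ(k/K)}$. This gives Eq. (\ref{cj}). Taking $d=K$ and using Result 1 gives Eq. (\ref{exact}), which completes the proof.

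A bound $(K+1)e^{d^2/K}$ on the Bernstein coefficients of $T_d$ was obtained in Ref. \cite{VKVK}, for a problem in statistics. Below we shall need the exact exponent in Eq. (\ref{epsd}). Let us first see how majority rule compares with the optimum.

\emph{Result 3. Under majority rule, $m\le m_3$ for every odd $K\ge3$ and every $\epsilon$. For $K=3$ the supremum of $m$ over $\epsilon$ equals $m_3$.}

Assume $m>0$. For majority rule $R'$ is a positive multiple of $(1-x^2)^{(K-1)/2}$, so $Q''(x)/x$ is nonincreasing on $(0,1)$. Let $\Delta(x)=b\,T_3(x/m)-Q(x)$. Then $\Delta''(x)/x$ is nondecreasing, so there is a $\xi\in[0,1]$ such that $\Delta$ is concave on $[0,\xi]$ and convex on $[\xi,1]$. Also $\Delta(0)=\Delta(m)=0$, and $\Delta(m/2)\le0$ by Eq. (\ref{band}), because $T_3(1/2)=-1$.

If $\xi\ge m$, concavity forces $\Delta$ to vanish on $[0,m]$, and hence everywhere. If $\xi<m$, put $y=\max(\xi,m/2)$. Then $\Delta(y)\le0$, by concavity in the case $y=\xi$. Convexity on $[y,1]$ and $\Delta(m)=0$ now give $\Delta(1)\ge0$. In both cases $1\le b\,T_3(1/m)$, that is, $m\le m_3$.

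For the converse take $d=K=3$ and $\epsilon=1/Q'(1)$ in Eq. (\ref{constr}), with $r$ close to $m_3$. Then $R$ is the odd cubic with $R(1)=1$ and $R'(1)=0$, which is majority rule. This proves Result 3.

For the parameters of Ref. \cite{CM}, $p=0.55$ and $K=11$, the largest accuracy without coexistence is $98.2\%$. Result 2 with $d=5$ already gives $92\%$ at $\eta=0.99$, where majority rule is deep in its coexistence region. Proportional imitation gives $55\%$, and majority rule cannot guarantee more than $82.5\%$ for any $K$ and $\eta$. For weak signals $A\simeq\log(2/b)$. So, if $\epsilon$ can be chosen, order $\log(1/b)$ peers are necessary and sufficient to guarantee a given accuracy in $(1/2,1)$. A single majority vote over independent signals would need order $1/b^2$.

Eq. (\ref{exact}) asks for exponentially few informed agents. Is this needed, and what can be achieved with more of them? Our last result answers both questions. We write $\simeq$ when the ratio of the two sides tends to one.

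\emph{Result 4. Fix $p$, let $K\to\infty$, and let $\epsilon$ depend on $K$. If $K\epsilon\to\infty$, then $\delta^*\simeq(1-p)\epsilon$. If $K\epsilon$ stays between two positive constants, then $\delta^*$ is of order $1/K$. If $K\epsilon\to0$, then}
\begin{equation}\label{asym}
\delta^*\simeq\frac{A^2}{4D^2},
\end{equation}
\emph{where $D\in(0,K]$ is defined by}
\begin{equation}\label{D}
KJ(D/K)=L\equiv\min\Big\{\log\frac1{K\epsilon},\,K\log2\Big\}.
\end{equation}
\emph{In all three cases the upper bound is achieved by threshold laws for which Eq. (\ref{Q}) has only one solution.}

In particular, when $1\ll\log(1/K\epsilon)\ll K$,
\begin{equation}\label{mid}
\delta^*\simeq\frac{A^2}{8K\log(1/K\epsilon)}.
\end{equation}
For $\epsilon=e^{-\lambda K}$ with fixed $\lambda>0$, the value $A^2/(4K^2)$ is reached if and only if $\lambda\ge\log2$. The number $D$ acts as an effective degree. Scales of the same form $\sqrt{KL}$ occur in the approximation of Boolean functions with small error \cite{BCWZ} and in Ref. \cite{VKVK}.

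We begin with the first two cases. The errors of the informed agents alone give $\delta\ge(1-p)\epsilon$, because $m=\epsilon b+\eta R(m)\le\epsilon b+\eta$. For the upper bound put $x_j=2j/K-1$, and let $g_j$ be $x_j/\eta$ truncated to $[-1,1]$. This satisfies Eq. (\ref{mono}). The Bernstein coefficients of $Q$ are then ${\rm sign}(x_j)(|x_j|-\eta)_+/\epsilon$. They are nondecreasing and not constant, so $Q$ is strictly increasing on $[-1,1]$ and the solution is unique.

Let $KW$ be binomial with parameters $K$ and $w$, so that $W$ has mean $w$ and variance at most $w/K$. Dropping the negative coefficients gives
\[
Q(1-2w)\le\big\langle(1-2W/\epsilon)_+\big\rangle ,
\]
and $\delta\le w$ whenever the right side is at most $b$. For $w=c\epsilon$ with $1-p<c<1/2$, the right side is at most $1-2c+2\sqrt{c/(K\epsilon)}$. This is eventually below $b$ if $K\epsilon\to\infty$, which proves the first case. For $w\ge\epsilon$ it is at most ${\rm Prob}\{W<w/2\}\le4/(Kw)$. Hence $\delta\le\max\{\epsilon,4/(bK)\}$, which proves the second case.

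Now let $K\epsilon\to0$. Then $L\to\infty$, $\epsilon\le e^{-L}/K$ and $KL\le D^2\le2KL$. Fix $\gamma\in(0,1)$, and let $d$ be the largest odd integer below $(1-\gamma)D$. By convexity $KJ(d/K)\le(1-\gamma)L$, so
\[
\epsilon/\epsilon_d\le2\sqrt L\,e^{-\gamma L}\to0 .
\]
Result 2 gives $\delta^*\le(1-m_d)/2\le A^2/(4d^2)$. As $\gamma$ is arbitrary, this is the upper bound in Eq. (\ref{asym}).

The lower bound requires more than the degree of $Q$. We show that the constraint $g_j\le1$ limits the growth of $Q$ in the complex plane, and that this makes $Q$ behave like a polynomial of degree $D$. Precisely, let $\mu$ be any law with $m=1/\cosh a>0$. We claim that for all real $\omega>0$ and $s\ge2a$,
\begin{eqnarray}
1&\le&b\cosh(\omega a)+2asM\,\frac{\sinh(\omega a)}{\sinh(\omega s)},\label{key}\\
M&\equiv&\frac{\cosh^Ks}{\epsilon}+\frac2{s^2}.\nonumber
\end{eqnarray}

To prove this, start from the identity
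\begin{equation}\label{id}
\epsilon\,[Q(x)-1]=\eta\,[1-R(x)]-(1-x).
\end{equation}
Since $Q<1$ on $[-1,m]$, it gives $\eta[1-R(y)]\le1-y$ for $y\in[-1,m]$. For complex $x$ put $\rho=|u|+|v|\ge1$ and $y=(|u|-|v|)/\rho$, so that $1-y=|1-x|/\rho$. The Bernstein coefficients of $1-R$ are nonnegative, and therefore $|1-R(x)|\le\rho^K[1-R(y)]$. Using Eq. (\ref{id}) again,
\begin{equation}\label{growth}
|Q(x)-1|\le\frac{2\rho^{K-1}|1-x|}{\epsilon}\qquad\text{if }y\le m.
\end{equation}

We apply this at $x=m\cos z$ with $|{\rm Im}\,z|=s$. The condition $y>m$ means $|1-x|/|1+x|<(1-m)/(1+m)$, which describes the open disc with diameter $[m,1/m]$. On that disc $|x-m|+|x+m|\le2/m$. At our point this sum equals $2m\cosh s$, which exceeds $2/m$ because $\cosh s\ge\cosh2a>\cosh^2a$. So $y\le m$. Moreover $\rho\le\cosh s$, because the set $\{\rho\le\cosh s\}$ is convex and contains both $0$ and $\cos z$. Finally, $|\sin\zeta|\le|\zeta|\cosh({\rm Im}\,\zeta)$ gives
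\begin{eqnarray*}
|1-x|&=&2m\Big|\sin\frac{z+ia}2\,\sin\frac{z-ia}2\Big|\\
&\le&\tfrac14|z^2+a^2|(\cosh s+\cosh a)\\
&\le&\tfrac12|z^2+a^2|\cosh s .
\end{eqnarray*}
As $|z^2+a^2|\ge s^2-a^2\ge s^2/2$, Eq. (\ref{growth}) yields
\begin{equation}\label{lines}
|Q(m\cos z)|\le M\,|z^2+a^2|\qquad\text{for }|{\rm Im}\,z|=s.
\end{equation}

The remaining step is a version, on a strip, of the Duffin--Schaeffer inequality for functions of exponential type \cite{DS}. The entire function $\Phi(z)=Q(m\cos z)\,e^{-z^2/s^2}$ is even. It satisfies $|\Phi|\le b$ on the real axis, by Eq. (\ref{band}), and $\Phi(ia)\ge Q(1)\ge1$. Integrate
\[
\frac{\Phi(z)}{(z^2+a^2)\sin\omega z}
\]
around the rectangle $|{\rm Im}\,z|\le s$, $|{\rm Re}\,z|\le(k+\frac12)\pi/\omega$, and let the integer $k$ tend to infinity. The vertical sides contribute nothing in the limit. By Eq. (\ref{lines}), each horizontal side contributes at most $e\sqrt\pi\,sM/\sinh(\omega s)$ in modulus. The residues at $\pm ia$ add up to $-\Phi(ia)/[a\sinh(\omega a)]$. The moduli of the residues at the real poles $l\pi/\omega$ add up to at most
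\[
\sum_{l\in\mathbb Z}\frac{b\,\omega}{l^2\pi^2+\omega^2a^2}=\frac{b\coth(\omega a)}a .
\]
Since $e/\sqrt\pi<2$, the residue theorem gives Eq. (\ref{key}).

Now fix $\gamma>0$, and suppose that for infinitely many $K$ there is a law with $m>0$ and $a\le A/[(1+\gamma)^2D]$. Put $\omega=(1+\gamma)D$, so that $\omega a\le A/(1+\gamma)$. Result 1 says that $Ka\ge A$, whence $\omega\le K/(1+\gamma)$. In particular $D<K$, and so $K\epsilon=e^{-L}$.

Choose $s$ with $\tanh s=\omega/K$. Then $\omega/K\le s\le C\omega/K$, where $C$ depends only on $\gamma$. It follows that
\[
\omega s\ge L\to\infty,\qquad\frac as\le\frac A{\omega s}\to0,\qquad as\le\frac{CA}K ,
\]
so Eq. (\ref{key}) applies for large $K$. By Eq. (\ref{J}) and convexity,
\[
e^{-\omega s}\cosh^Ks=e^{-KJ(\omega/K)}\le e^{-(1+\gamma)L}.
\]
The two terms of $M$ therefore contribute $O(e^{-\gamma L})$ and $O(e^{-L})$ to Eq. (\ref{key}). In the limit we get $1\le b\cosh[A/(1+\gamma)]<1$, a contradiction.

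Hence, for large $K$, every law has either $m<0$, and then $\delta>1/2$, or $a>A/[(1+\gamma)^2D]$. In the latter case $\delta=(1-1/\cosh a)/2$, which increases with $a$ and behaves as $a^2/4$ for small $a$. Letting $\gamma\to0$ gives the lower bound in Eq. (\ref{asym}) and completes the proof of Result 4.

A few remarks delimit these results. First, they concern the worst stable state. From an unbiased start at fixed $\epsilon$, majority rule does reach its good state \cite{CM}, but in the coexistence region it cannot leave its bad one. Second, accuracy is paid for with time. Under Eq. (\ref{ode}) a climb from $-x_1$ to $x_1$ takes $\int_0^{x_1}2b\,dx/[\epsilon(b^2-Q^2)]\ge2x_1/(\epsilon b)$, whatever the law. Third, the lower bounds hold for whichever fixed $\epsilon$ and $\mu$ the agents' incentives select, but the optimal laws are not claimed to be Nash equilibria. When $m>b$ herders outperform informed agents, so the latter must be committed or compensated, and the thresholds are prescribed rather than chosen. The regime $\epsilon\sim N^{-1/2}$, where Ref. \cite{CM} locates the selfish equilibrium, lies outside the limit taken here.

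In conclusion, when agents must choose between seeking information and watching $K$ random peers, phase coexistence is unavoidable beyond the overlap $1/\cosh(A/K)$, whatever neutral rule the herders apply to their samples. Any smaller overlap can be secured from all initial conditions by adding suitable random fields to majority rule, provided informed agents are rare enough. For large $K$ this rarity is also necessary. The best population consists of a small informed minority and of herders who imitate almost, but not exactly, in proportion to what they see.

\end{document}
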